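# The Price of Ignoring Outliers: Optimal Resolution of Discrepancy Measures for Approximate Bayesian Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

γ-ABC was introduced to make approximate Bayesian computation (ABC) ignore outliers without access to a likelihood. We determine how accurately any discrepancy measure can do this. Consider $s$-Hölder densities in dimension $d$, with $n$ observations and $m\ge n$ simulations. Up to half of the observed distribution consists of outliers to which the simulator assigns zero density. With $\kappa=d/s$, the smallest misfit that can be detected while these outliers are ignored is, up to constants,
$$\max\Big\{n^{-\frac{2}{4+\kappa}},\ \big(n^{2}m^{\frac{4+\kappa}{1+\kappa}}\big)^{-\frac{1}{6+2\kappa}}\Big\}.$$
The first term is the classical rate for clean data. The second arises only when outliers are present and the likelihood is unavailable. For $m=n$, robustness leaves the rate unchanged if and only if $d\le(1+\sqrt{13})s$. The lower bound holds for every discrepancy, even with a calibrated tolerance, and a discrepancy computable in near-linear time attains it.

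## 1 Introduction

ABC replaces likelihood evaluation by simulation. A proposed parameter is kept when the discrepancy between its synthetic data and the observed data falls below a tolerance. The discrepancy therefore decides which differences between model and data matter.

Fujisawa, Teshima, Sato and Sugiyama [1] argued that outliers should not matter, even when they form a sizable fraction of the data. Their method, γ-ABC, uses a nearest-neighbor estimator of the γ-divergence [2], which discounts observations of negligible model density. Their theory covers consistency and a redescending property for one observation sent to infinity. It gives no rate, and they name statistical inefficiency in high dimensions as a limitation.

How far can these results be improved? An ideal discrepancy would accept a simulator that explains everything except outliers, and reject a simulator with even a slight misfit on the remaining data. We call the smallest such misfit its *resolution*.

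Without outliers this is two-sample testing. The optimal rate is then Ingster's $n^{-2/(4+\kappa)}$ [3, 4], and taking $m\gg n$ does not improve it [5]. With outliers, estimating both densities gives only $n^{-1/(2+\kappa)}$. To our knowledge, existing work does not close this gap. Concentration theory for ABC [6, 7] studies ordinary distances between distributions, and recent robustness guarantees for simulation-based inference bound an influence function [8]. Tolerant testing [9] allows arbitrary deviations from a known null, so it cannot detect a misfit below the contamination level. Mixture testing [10] assumes that the noise is known, structured, or available for sampling.

The closest problem is generalized uniformity testing [11, 12], which asks whether one discrete distribution is uniform on an unknown set. Three-way collisions are decisive there, as they are here. In our problem both densities are unknown, and smoothness introduces a second spatial scale that changes the rate.

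**Table 1.** Previous work and the present work, for $m\ge n$. The rate $r_{n,m}$ is defined in Eq. (3).

| | Likelihood-free | Outliers | Rate | Matching lower bound |
|---|---|---|---|---|
| Goodness of fit [3] | – | none | $n^{-2/(4+\kappa)}$ | ✓ |
| Two-sample testing [4] | ✓ | none | $n^{-2/(4+\kappa)}$ | ✓ |
| γ-ABC theory [1] | ✓ | one, at infinity | – | – |
| **This paper** | ✓ | fraction up to $1/2$ | $r_{n,m}$ | ✓ |

We make three contributions.

- We construct a near-linear-time discrepancy with resolution $O(r_{n,m})$, for every smoothness and dimension (Section 3).
- We prove a matching lower bound, and extend it to every procedure with the same simulation budget (Section 4.1).
- We locate the dimension at which robustness begins to cost accuracy, and find how many simulations remove that cost (Section 4.2).

Section 2 formulates the problem and Section 5 discusses limitations. All proofs are in the appendices.

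## 2 Preliminaries

### 2.1 Approximate Bayesian Computation

Let $X^n$ be an i.i.d. sample from $P$. Rejection ABC draws $\theta$ from a prior $\pi$, simulates an i.i.d. sample $Y^m$ from $p_\theta$, and accepts if $D(X^n,Y^m)<\epsilon$. The accepted values follow
$$\pi(\theta\mid X^n,D,\epsilon)\propto\pi(\theta)\,\Pr\nolimits_\theta\big(D(X^n,Y^m)<\epsilon\mid X^n\big).$$
We allow $D$ to be randomized. We write $Q$ and $q$ for the law and density of the simulator being tried. Throughout, $m\ge n$; the experiments of [1] use $m=n$.

### 2.2 Model of Data Contamination

Fix $s>0$, and put $\mathcal X=[0,1]^d$, $\ell=\lceil s\rceil-1$ and $\kappa=d/s$. The Hölder class $\mathcal H(L)$ consists of the functions on $\mathcal X$ whose derivatives of order at most $\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $L$. We fix $L\ge L_0(s,d)$, where $L_0$ is a sufficiently large constant.

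Let $\mathcal P$ be the set of pairs $(P,Q)$ of distributions on $\mathbb R^d$ such that $Q$ is supported on $\mathcal X$ with density $q\in\mathcal H(L)$, and the restriction of $P$ to $\mathcal X$ has a density $p\in\mathcal H(L)$. Outside $\mathcal X$, the law $P$ is arbitrary.

In Huber's model $P=(1-\eta)F+\eta H$, the robustness of the γ-divergence rests on $\int q^\gamma\,dH$ being negligible [2]. We take the most favorable case, in which it is zero:
$$P=(1-\eta)F+\eta H,\qquad 0\le\eta\le\tfrac12,\qquad H\{q>0\}=0. \tag{1}$$
None of $\eta$, $H$ and $\{q>0\}$ is known.

**Definition 1 (Misfit).** For $(P,Q)\in\mathcal P$, let
$$\Delta(p,q)=\min_{1/2\le c\le1}\int_{\mathcal X}\min\{q,\ |p-cq|\}. \tag{2}$$

A discrete one-sample version of this quantity appears in [12]. It measures the $L_1$ error on the clean data.

**Proposition 1.** *We have $\Delta(p,q)=0$ if and only if (1) holds with $F=Q$. If (1) holds and $F$ has a density $f\le Mq$, then $\|f-q\|_1/(4M)\le\Delta(p,q)\le\|f-q\|_1$.*

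**Definition 2 (Resolution).** A discrepancy $D$ with a non-random tolerance $\epsilon$ has *resolution* $\rho$ if, for all $(P,Q)\in\mathcal P$,
$$\Delta(p,q)=0\ \Rightarrow\ \Pr(D<\epsilon)\ge0.9,\qquad\quad \Delta(p,q)\ge\rho\ \Rightarrow\ \Pr(D<\epsilon)\le0.1 .$$

We will show that the best resolution has order
$$r_{n,m}=\max\Big\{n^{-\frac{2}{4+\kappa}},\ \big(n^{2}m^{\frac{4+\kappa}{1+\kappa}}\big)^{-\frac{1}{6+2\kappa}}\Big\}. \tag{3}$$
Constants, including those in $\lesssim$ and $\asymp$, depend only on $(s,d,L)$. Limits are taken as $n\to\infty$, uniformly over $m\ge n$ and $\mathcal P$.

## 3 A Two-Scale Discrepancy and Its Robustness

We first explain why a better estimator of the γ-divergence would not suffice. We then construct a different discrepancy and state its guarantee.

### 3.1 The γ-divergence under Heavy Contamination

If $p=(1-\eta)q+\eta h$ with $hq=0$, then
$$D_\gamma(p\|q)=\frac{1}{\gamma(1+\gamma)}\log\frac{\int p^{1+\gamma}\,(\int q^{1+\gamma})^\gamma}{(\int pq^\gamma)^{1+\gamma}}
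=\frac{1}{\gamma(1+\gamma)}\log\bigg(1+\Big(\frac{\eta}{1-\eta}\Big)^{1+\gamma}\frac{\int h^{1+\gamma}}{\int q^{1+\gamma}}\bigg).$$
For $\eta>0$ this is a positive constant, namely the shift in the Pythagorean relation of [2]. A non-random tolerance that accepts this pair also accepts clean pairs with a small positive misfit. Thus a consistent estimator of $D_\gamma$ cannot have resolution tending to zero.

The functional $\min_c\int q\,(p-cq)^2$ does vanish exactly when $\Delta=0$. We estimate a reweighted version of it. The factor $q$ removes the outliers but is noisy, so we replace it by a constant wherever the simulations show that outliers cannot occur.

### 3.2 Construction

The construction uses a large constant $A\ge1$ and small constants $a,b\in(0,1)$. Put
$$\rho=Ar_{n,m},\qquad t=\max\big\{m^{-\frac1{1+\kappa}},\ \rho^{\frac{2+\kappa}{4+\kappa}}\big\},\qquad\lambda=\log^2(1/\rho).$$
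Partition $\mathcal X$ into dyadic *coarse cubes* $G$ with side in $(t^{1/s}/2,\ t^{1/s}]$. Refine them into $K$ dyadic *fine cubes* $B$ with side in $((a\rho)^{1/s}/2,\ (a\rho)^{1/s}]$. Cut each fine cube into $(\ell+1)^d$ congruent cubic *cells* $I$.

Let $\bar n=n/4$ and $\bar m=m/4$. Take disjoint subsamples with independent Poisson sizes: one of mean $\bar n$ from $X^n$, and three of means $\bar n,\bar m,\bar m$ from $Y^m$. If there are too few points, which has probability $o(1)$, return $0$.

The first two subsamples give cell counts $X_I$ and $Y_I$. The other two give counts $N_B$ and $N'_G$, and hence pilot estimates
$$\hat q_B=\frac{N_B}{\bar m|B|},\qquad \hat q_G=\frac{N'_G}{\bar m|G|}.$$
Call $G$ *flagged* if $\hat q_G\ge\lambda t$. For $B\subset G$, define the weight
$$W_B=\rho\,\mathbf 1\{G\text{ is flagged}\}+\frac{\hat q_B}{(1+\hat q_G/t)^{2}}. \tag{4}$$
The discrepancy is $\widehat D=\min_{1/2\le c\le1}T(c)$, where
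$$T(c)=\frac{K}{\bar n^2}\sum_BW_B\sum_{I\subset B}\big[(X_I-cY_I)^2-X_I-c^2Y_I\big]. \tag{5}$$

The bracket is the usual unbiased $\ell_2$ statistic [13]. The denominator in (4) is a spatial form of the flattening technique of [14].

Only occupied cells contribute, and $T$ is quadratic in $c$. The time cost is therefore $O(m\log m)$, the order reported for γ-ABC. An observation outside $\mathcal X$, or in a cube with $W_B=0$, contributes nothing.

### 3.3 Robustness Guarantee

**Theorem 1 (Upper bound).** *There are constants $a,b,A,n_0$ such that, for all $m\ge n\ge n_0$, the discrepancy $\widehat D$ with tolerance $\epsilon=b\rho^3$ has resolution $\rho=Ar_{n,m}$.*

The proof is in Appendix B. For $s\le1$, Remark 1 there also allows outliers at which the model density is small but positive.

## 4 Lower Bounds and Asymptotic Analysis on ABC

In this section we show that Theorem 1 cannot be improved, and we derive its consequences.

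### 4.1 Lower Bounds for Every Discrepancy

**Theorem 2 (Lower bound).** *There are constants $c_0>0$ and $n_0$ such that, for all $m\ge n\ge n_0$, no discrepancy has resolution $c_0r_{n,m}$. This remains true if $\mathcal P$ is restricted to pairs satisfying (1) in which $\eta\le r_{n,m}$ and the density of $F$ lies between $q/3$ and $3q$.*

A vanishing fraction of outliers therefore already imposes the full cost.

The proof uses small bumps of height about $\rho$, some belonging to the model and some to the outliers. Under one hypothesis the outlier bumps are perturbed, and under the other the model bumps are. The observations alone have the same law in both cases, as do the simulations alone. The first informative event is that two observations and one simulation hit the same bump.

We hide these events among decoys on which $p=q$. A decoy of height $t$ must have width at least of order $t^{1/s}$. It receives $O(1)$ simulations only when $t\lesssim m^{-1/(1+\kappa)}$. This constraint produces the exponent of $m$ in (3).

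In practice, including in [1], the tolerance is calibrated by pilot simulations. This does not evade the bound.

**Theorem 3 (Calibrated tolerances).** *There are constants $c_0>0$ and $n_0$ such that the following holds for $m\ge n\ge n_0$. Consider any procedure that selects $\theta\in\{0,1\}$ from $n$ observations and at most $m$ simulated points from each of $Q_0,Q_1$. There are $(P,Q_0),(P,Q_1)\in\mathcal P$ and $\theta^*\in\{0,1\}$ with*
$$\Delta(p,q_{\theta^*})=0,\qquad\Delta(p,q_{1-\theta^*})\ge c_0r_{n,m},$$
*for which the procedure selects $1-\theta^*$ with probability at least $0.4$.*

Here $m$ counts all simulated points, including those used for calibration. Both theorems are proved in Appendix C.

### 4.2 Phase Transition in the Dimension

Comparing the two terms of (3) gives the following.

**Corollary 1.** *For $m=n$, the optimal resolution has order*
$$n^{-\frac{2s}{4s+d}}\quad\text{if }d\le(1+\sqrt{13})s,\qquad\qquad n^{-\frac{3s(2s+d)}{2(s+d)(3s+d)}}\quad\text{if }d\ge(1+\sqrt{13})s.$$
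*For general $m\ge n$, the clean-data rate is attainable if and only if $m\gtrsim n^{2(1+\kappa)(2+\kappa)/(4+\kappa)^2}$.*

The threshold is the positive root of $\kappa^2-2\kappa-12$. The last exponent is less than $2$, so $n^2$ simulations always suffice. In particular, outliers do not change the rate when $q$ is known.

**Table 2.** Lipschitz densities ($s=1$). Exponents are rounded.

| $d$ | $n=m$ needed, clean data | $n=m$ needed, with outliers | $m$ that restores the clean rate |
|---|---|---|---|
| 4 | $\rho^{-4}$ | $\rho^{-4}$ | $n$ |
| 5 | $\rho^{-4.5}$ | $\rho^{-4.57}$ | $n^{1.04}$ |
| 10 | $\rho^{-7}$ | $\rho^{-7.94}$ | $n^{1.35}$ |
| 20 | $\rho^{-12}$ | $\rho^{-14.64}$ | $n^{1.60}$ |

### 4.3 Concentration of the ABC Posterior

**Corollary 2.** *Suppose that $(P,p_\theta)\in\mathcal P$ for all $\theta$, and that $\Delta(p,p_{\theta^*})=0$. Let $\pi_0>0$ be the prior mass of $\{\theta:\mathrm{TV}(p_\theta,p_{\theta^*})\le1/(10m)\}$. For odd $N$, let $D$ be the median of $\widehat D$ over $N$ independent batches of sizes $(n,m)$. Then, in the setting of Theorem 1,*
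$$\mathbb E\,\pi\big(\Delta(p,p_\theta)\ge Ar_{n,m}\ \big|\ X^{Nn},D,\epsilon\big)\le4e^{-N/6}/\pi_0 .$$

When $\pi_0$ is polynomial in $1/m$, as in regular parametric models, $O(\log m)$ batches suffice. The radius has no term depending on $\eta$.

## 5 Conclusion and Discussion

The robustness sought in [1] can be extended from one outlier to heavy contamination, with a vanishing tolerance and near-linear cost. The best possible resolution is $r_{n,m}$. In high dimensions with $m=n$, it is polynomially worse than for clean data, whatever discrepancy is used.

The results have three limitations.

1. They are worst-case statements over a Hölder class. The hard densities vanish continuously, whereas the consistency theorems of [1] assume densities bounded away from zero. The hard outliers occupy gaps in the support.
2. In Theorem 3, the outliers avoid the true simulator but not its competitor. Selection may be easier when they avoid every candidate.
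3. We assume $m\ge n$ and known $(s,L)$. We have not optimized the constants or evaluated the discrepancy experimentally.

## Appendix A. Preliminaries for the Analysis

### A.1 Proof of Proposition 1

We have $\Delta=0$ exactly when $p=cq$ on $\{q>0\}$ for some $c\in[1/2,1]$. This says that $P-cQ$ is a nonnegative measure of mass $1-c$ that vanishes on $\{q>0\}$, which is the first claim.

For the second claim, $p=(1-\eta)f$ on $\{q>0\}$. Taking $c=1-\eta$ gives the upper bound.

For any $c$, we have $|p-cq|\le Mq$ on $\{q>0\}$. The integral in (2) is thus at least $e/M$, where $e=\|(1-\eta)f-cq\|_1$. Since $|1-\eta-c|\le e$, we get $(1-\eta)\|f-q\|_1\le2e$. This gives the lower bound. ∎

### A.2 Local Behavior of Hölder Functions

Part (ii) below is a local form of the binning inequality in [3, 4]. Part (iii) is a classical sublevel-set estimate.

**Lemma 1.** *There is a constant $C_0\ge1$ with the following property. Let $f\in\mathcal H(2L)$, and let $U\subset\mathcal X$ be a cube of side at most $z^{1/s}$, cut into $(\ell+1)^d$ congruent cubic cells $I$.*

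*(i) If $f$ vanishes on a nonempty open subset of $U$, then $\sup_U|f|\le C_0z$.*

*(ii) $\sup_U|f|\le C_0\big(z+|U|^{-1}(\sum_I(\int_If)^2)^{1/2}\big)$. In particular, $\sup_Uf\le C_0(z+|U|^{-1}\int_Uf)$ when $f\ge0$.*

*(iii) If $\sup_U|f|\ge C_0z$, then $|\{x\in U:|f(x)|\le y\}|\le C_0|U|(y/z)^{1/(\ell+1)}$ for $0<y\le z$.*

*Proof.* Rescale $U$ to the unit cube. Let $\Pi$ be the Taylor polynomial of degree $\ell$ at any point of the cube. Then $f-\Pi$ and its derivatives up to order $\ell$ are $O(z)$.

(i) Expand at a point of the open set, where $\Pi=0$.

(ii) A univariate polynomial of degree at most $\ell$ with zero integral over $\ell+1$ disjoint intervals has $\ell+1$ roots, so it is zero. By taking tensor products, the cell integrals determine $\Pi$. Equivalence of norms on the space of polynomials gives the claim.

(iii) Expand at the origin and write $\Pi=\sum_j\Pi_j$ in homogeneous parts. Let $\|\Pi_j\|$ be the maximum of $|\Pi_j|$ on the unit sphere. For a large constant $\Gamma$, choose $j$ maximizing $\Gamma^j\|\Pi_j\|$, and a unit vector $e$ with $|\Pi_j(e)|=\|\Pi_j\|$.

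The parts of higher degree contribute $O(\|\Pi_j\|/\Gamma)$ to $\partial_e^j\Pi$. Hence $|\partial_e^j\Pi|\ge\|\Pi_j\|/2\gtrsim\sup|\Pi|$ throughout the cube. For large $C_0$, it follows that $|\partial_e^jf|\ge2z$ throughout the cube.

If $j=0$, the sublevel set is empty. Otherwise, suppose that it meets a line parallel to $e$ in measure $w>0$. It then contains $j+1$ points of that line at mutual distances at least $w/(j+1)$. The divided difference of $f$ at these points is $O(y/w^j)$, and its absolute value is at least $2z/j!$. Hence $w\lesssim(y/z)^{1/j}$. Integrating over the lines completes the proof. ∎

## Appendix B. Proofs for the Upper Bound

### B.1 Notation

We may treat all counts as independent Poisson variables, at a cost of $o(1)$ in probability. Implicit constants in this appendix do not depend on $a,b,A$. These three are fixed before $n\to\infty$.

The definitions of $\rho$ and $t$ give $\rho\to0$, $m\rho^2\to\infty$, $\rho^{-\kappa}\le K\lesssim(a\rho)^{-\kappa}$, and
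$$\frac\rho t\le\rho^{\frac2{4+\kappa}},\qquad \rho^2+t^4+\frac{Kt^3}{m}\le3Kt^{4+\kappa},\qquad \frac{K^2t^{4+\kappa}}{n^2}\lesssim a^{-2\kappa}A^{-4}\rho^6. \tag{6}$$
For the last inequality, each of the two possible values of $t$ corresponds to one term of (3).

Let $q_B$ and $q_G$ be the averages of $q$ over $B$ and $G$, and put $z_G=q_G/t$. By Lemma 1(ii), $q_B\le C_0t(1+z_G)$ for $B\subset G$.

We have $\hat q_G/t=N'_G/\tau$, where $N'_G\sim\mathrm{Poi}(\tau z_G)$ and $\tau=\bar m|G|t\ge2^{-d-2}$. The Poisson variance and the bound $\Pr(N'_G\le\tau z_G/2)\le e^{-\tau z_G/8}$ give
$$\mathbb E(1+\hat q_G/t)^2\lesssim(1+z_G)^2,\qquad\mathbb E(1+\hat q_G/t)^{-4}\lesssim(1+z_G)^{-4}. \tag{7}$$

Let $\mathcal E$ be the event that every $G$ with $z_G\ge2\lambda$ is flagged and no $G$ with $z_G\le\lambda/2$ is flagged. Chernoff bounds give $\Pr(\mathcal E^c)\le Ke^{-\tau\lambda/6}=o(1)$.

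Finally, put $u_B(c)=\big(\sum_{I\subset B}(\int_I(p-cq))^2\big)^{1/2}$. Then
$$S(c):=\mathbb E[T(c)\mid W]=K\sum_BW_Bu_B(c)^2 .$$

### B.2 Three Lemmas

**Lemma 2 (Outliers contribute little).** *If $\Delta(p,q)=0$, there is $c\in[1/2,1]$ with $\mathbb E[S(c)\mathbf 1_{\mathcal E}]\lesssim a^3\rho^3$.*

*Proof.* Choose $c$ so that $f=p-cq\in\mathcal H(2L)$ satisfies $qf\equiv0$. If $f\not\equiv0$ on $G$, then $q$ vanishes on an open subset of $G$. Lemma 1(i) gives $z_G\le C_0\le\lambda/2$. Thus, on $\mathcal E$, the first term of (4) contributes nothing to $S(c)$.

The second term contributes at most $K\sum_Bq_Bu_B(c)^2$ in expectation. A summand is nonzero only if neither $q$ nor $f$ vanishes identically on $B$. In that case each vanishes on an open subset of $B$. Lemma 1(i) then gives $q_B\le C_0a\rho$ and $u_B(c)\le C_0a\rho/K$. Summing over the $K$ cubes proves the claim. ∎

**Lemma 3 (Misfit is visible).** *There is a constant $b>0$, independent of $a$ and $A$, with the following property. If $a\le1/(2C_0)$ and $\Delta(p,q)\ge\rho$, then $\min_cS(c)\ge2b\rho^3$ with probability at least $0.99-o(1)$.*

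*Proof.* By Lemma 1(ii), $\int_B|p-cq|\le C_0(a\rho/K+u_B(c))$. Put $\zeta=1/(8C_0)$. Then, for every $c$,
$$\sum_B\min\{q_B/K,\ u_B(c)\}\ge4\zeta\rho .$$
Cubes with $q_B<\zeta\rho$ contribute at most $\zeta\rho$. Divide the remaining cubes into $\mathcal B_1$, those whose coarse cube has $z_G\ge2\lambda$, and $\mathcal B_2$, the rest. For each $c$, either $\mathcal B_1$ contributes at least $\zeta\rho$ or $\mathcal B_2$ contributes at least $2\zeta\rho$.

In the first case, on $\mathcal E$, the Cauchy–Schwarz inequality gives
$$S(c)\ge\rho\Big(\sum_{\mathcal B_1}u_B(c)\Big)^2\ge\zeta^2\rho^3 .$$

For the second case, define
$$v_B(c)=\min\{1,\ Ku_B(c)/q_B\},\qquad \Phi(c)=\frac1K\sum_{\mathcal B_2}\hat q_Bv_B(c)=\frac1{\bar m}\sum_{\mathcal B_2}N_Bv_B(c).$$
The expectation of $\Phi(c)$ is the contribution of $\mathcal B_2$.

Each $v_B$ is $1$-Lipschitz with values in $[0,1]$. So $Z=\Phi-\mathbb E\Phi$ and its derivative have variance at most $1/\bar m$, the latter for almost every $c$. Since $\sup|Z|\le|Z(1)|+\int|Z'|$, we get $\mathbb E\sup|Z|\le2\bar m^{-1/2}=o(\rho)$. With probability $1-o(1)$, therefore, $\Phi(c)\ge\zeta\rho$ for all $c$ in the second case.

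By the Cauchy–Schwarz inequality,
$$\Phi(c)^2\le S(c)\,\Xi,\qquad\text{where}\quad \Xi=\frac1K\sum_{\mathcal B_2}\frac{\hat q_B(1+\hat q_G/t)^2}{q_B^2}.$$
On $\mathcal B_2$ we have $1/q_B\lesssim1/(q_B+\rho)$. Independence, (7) and Jensen's inequality give
$$\mathbb E\,\Xi\lesssim\sum_{G:\,z_G<2\lambda}(1+z_G)^2\int_G\frac{dx}{q(x)+\rho}.$$

If $z_G\le C_0$, the summand is $O(|G|/\rho)$. Otherwise, split the integral at $q=\sqrt{\rho t}$ and apply Lemma 1(iii) with $z=t$. The summand is then at most a constant times
$$\lambda^2\,(\rho/t)^{1/(2\ell+2)}\,|G|/\rho,$$
which is $o(|G|/\rho)$ by (6). Hence $\mathbb E\,\Xi\le C_1/\rho$ for a constant $C_1$ and all large $n$.

By Markov's inequality, $\Xi\le100C_1/\rho$ with probability at least $0.99$. In the second case this gives $S(c)\ge\zeta^2\rho^3/(100C_1)$. ∎

**Lemma 4 (Fluctuations are small).** *Fix $a$ and $b$, and let $\epsilon=b\rho^3$. If $A$ is large enough, then with probability at least $0.98-o(1)$,*
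$$|T(c)-S(c)|\le\tfrac14\big(\epsilon+S(c)\big)\quad\text{for all }c\in[1/2,1].$$

*Proof.* For $I\subset B$, put $w_I=KW_B/\bar n^2$, $x_I=\mathbb EX_I$, $y_I=\mathbb EY_I$ and $e_I=x_I-cy_I$. Then $S(c)=\sum_Iw_Ie_I^2$. The bracket in (5) has variance
$$2(x_I+c^2y_I)^2+4e_I^2(x_I+c^2y_I)\lesssim y_I^2+e_I^2+e_I^2y_I+|e_I|^3 .$$
Let $V=\sum_Iw_I^2y_I^2$ and $\sigma=\sqrt V+\max_Iw_I$. Using $w_Iy_I\le\sqrt V$ and $\sum_I(w_Ie_I^2)^{3/2}\le S(c)^{3/2}$, we obtain
$$\mathrm{Var}(T(c)\mid W)\lesssim\sigma^2+\sigma S(c)+\sigma^{1/2}S(c)^{3/2}\lesssim\sigma^{1/2}\big(\sigma+S(c)\big)^{3/2}.$$

To make this uniform in $c$, condition on $W$ and put $\omega=\epsilon+S$. Choose $c_1,c_2,c_3\in[1/2,1]$ maximizing $|\det(c_i^{j-1}/\omega(c_i))_{i,j\le3}|$. By Cramer's rule, every quadratic polynomial $Z$ satisfies
$$\sup_c\frac{|Z(c)|}{\omega(c)}\le\sum_{i=1}^3\frac{|Z(c_i)|}{\omega(c_i)}.$$
Apply this to $Z=T-S$. Whenever $\sigma\le\epsilon$,
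$$\mathbb E\Big[\sup_c\frac{|T(c)-S(c)|}{\epsilon+S(c)}\ \Big|\ W\Big]\lesssim(\sigma/\epsilon)^{1/4}. \tag{8}$$

It remains to bound $\sigma$. We have $V\le\bar n^{-2}\sum_BW_B^2q_B^2$. By (7), the bound $q_B\lesssim t(1+z_G)$, and (6),
$$\mathbb E\,W_B^2q_B^2\lesssim\rho^2+\frac{q_B^2\,(q_B^2+Kq_B/m)}{(1+z_G)^4}\lesssim\rho^2+t^4+\frac{Kt^3}m\lesssim Kt^{4+\kappa}.$$
Thus $\mathbb EV\lesssim a^{-2\kappa}A^{-4}\rho^6$.

Next, $\mathbb E\max_BN_B\le\log\sum_B\mathbb Ee^{N_B}\le\log K+2L\bar m/K$. Together with $n^{-2}\le\rho^{4+\kappa}$ and (6), this gives
$$\mathbb E\max_Iw_I\lesssim\frac K{n^2}+\frac{K^2\log K}{n^2m}\lesssim a^{-\kappa}\rho^4+a^{-2\kappa}\rho^3(\rho/t)^3\log K=o(\rho^3).$$
Hence $\mathbb E\sigma/\epsilon\lesssim b^{-1}a^{-\kappa}A^{-2}+o(1)$. For large $A$, the claim follows from Markov's inequality, applied first to $\sigma$ and then to (8). ∎

### B.3 Proof of Theorem 1

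Take $b$ from Lemma 3. Choose $a\le1/(2C_0)$ so small that Lemma 2 and Markov's inequality give $S(c)\le\epsilon/2$ with probability at least $0.99-o(1)$. Then take $A$ from Lemma 4.

If $\Delta=0$, the value $c$ from Lemma 2 satisfies $T(c)\le\frac54S(c)+\frac14\epsilon<\epsilon$. If $\Delta\ge\rho$, every $c$ satisfies $T(c)\ge\frac34S(c)-\frac14\epsilon>\epsilon$. Each conclusion holds with probability at least $0.97-o(1)$. ∎

### B.4 Proof of Corollary 2

Let $\Theta_0$ be the set that defines $\pi_0$. For $\theta\in\Theta_0$, one batch accepts with probability at least $0.9-m/(10m)=0.8$. If $\Delta(p,p_\theta)\ge\rho$, it accepts with probability at most $0.1$. By Hoeffding's inequality, the median errs with probability at most $e^{-N/6}$ in either case.

By Fubini's theorem and Markov's inequality, the normalizing constant of the posterior is at least $\pi_0/2$, except with probability $2e^{-N/6}$. The unnormalized mass of $\{\Delta\ge\rho\}$ has expectation at most $e^{-N/6}$. The expected posterior mass is therefore at most $2e^{-N/6}+2e^{-N/6}/\pi_0$. ∎

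### B.5 Remarks

**Remark 1 (Outliers in the tails).** Let $s\le1$. With $a$ small enough, acceptance in Theorem 1 requires only $\int qf^2\le a^3\rho^3$ for some $f=p-cq$ with $c\in[1/2,1]$.

Only Lemma 2 needs to be checked. On $\mathcal E$, flagged cubes satisfy $q\ge t\ge\rho$ pointwise, so the first term of (4) contributes at most $\int qf^2$.

Write $f_B$ for the average of $f$ on $B$, so that $Kq_Bu_B^2=q_Bf_B^2/K$. Both $q$ and $f$ oscillate by $O(a\rho)$ on $B$. If $q_B$ or $|f_B|$ exceeds twice this bound, then $q_Bf_B^2/K\le4\int_Bqf^2$. Otherwise $q_Bf_B^2/K\lesssim a^3\rho^3/K$. Summing over $B$ recovers Lemma 2.

## Appendix C. Proofs for the Lower Bounds

### C.1 Two Indistinguishable Priors

Poissonization with unnormalized measures, and hiding light elements among heavy ones, are standard devices in discrete testing [12, 13, 14]. Here each heavy element must be wide enough to cover many light ones.

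**Proposition 2.** *Let $U\subset\mathcal X$ be a cube of side $1/4$. Let $\delta=a_0r_{n,m}$, where $a_0\le1/3$ is a sufficiently small constant. For large $n$, there are priors $\Lambda_0,\Lambda_1$ on pairs $(f,g)$ of functions that take values in $[0,2]$, are supported in the interior of $U$, and have Hölder norm at most $C(s,d)$, such that:*

*(i) Under $\Lambda_0$, $f=g$ on $\{g>0\}$.*

*(ii) Under $\Lambda_1$, with probability $1-o(1)$, $\inf_{c>0}\int\min\{g,|f-cg|\}\gtrsim\delta$.*

*(iii) Under both priors, $g/2\le f\le3g/2$ on $\{g>0\}$, and $f\le3\delta$ on $\{g=0\}$.*

*(iv) Suppose that we observe independent Poisson processes with intensities $2nf$ and $2mg$. The two resulting mixture laws are within total variation $0.05$.*

*Proof.* Fix a smooth $\psi$ with $0\le\psi\le1$, supported in $(0,1)^d$ and equal to $1$ on the central cube $[1/4,3/4]^d$. Write $\psi_V$ for its rescaled copy on a cube $V$. A sum $\sum_Vz_V\psi_V$ over cubes with disjoint interiors has bounded Hölder norm whenever $|z_V|\lesssim\mathrm{side}(V)^s$. All functions below are sums of at most two such expressions.

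**Case 1: the first term of (3) is the maximum.** We use Ingster's construction [3]. Divide the central cube of $U$ into $\lceil\delta^{-1/s}\rceil^d$ congruent cubes $B$, and set $g=\psi_U$. Under $\Lambda_0$, let $f=g$. Under $\Lambda_1$, let $f=g+\delta\sum_B\xi_B\psi_B$ with independent uniform signs $\xi_B$.

We use the following identity. For Poisson intensities $\mu,\mu'$ dominated by $\mu_0$, the likelihood ratios with respect to $\mu_0$ satisfy
$$\mathbb E_{\mu_0}[\mathcal L_\mu\mathcal L_{\mu'}]=\exp\int\Big(\mu_0-\mu-\mu'+\frac{\mu\mu'}{\mu_0}\Big). \tag{9}$$
It gives
$$1+\chi^2=\prod_B\cosh\Big(2n\delta^2\!\int\psi_B^2\Big)\le\exp(Cn^2\delta^{4+\kappa})=\exp(Ca_0^{4+\kappa}).$$
This proves (iv) for small $a_0$.

**Case 2: the second term of (3) is the maximum.** Put $t=m^{-1/(1+\kappa)}$ and $r=r_{n,m}$. Then $r^{6+2\kappa}=t^{4+\kappa}/n^2$ and $n^{-2}\le r^{4+\kappa}$. Hence $t\ge r^{(2+\kappa)/(4+\kappa)}$, and so $\delta/t\to0$.

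Divide $U$ into $J=\lceil t^{-1/s}\rceil^d$ congruent cubes $G$. Divide the central cube of each $G$ into $R=\lceil(t/\delta)^{1/s}\rceil^d$ congruent cubes $B$. Then $|G|\asymp t^\kappa$, $|B|\asymp\delta^\kappa$ and $JR\asymp\delta^{-\kappa}$.

Independently for each $G$, with probability $1/2$ make it a *decoy*, on which $f=g=t\psi_G$. Otherwise make it *active*, and set
$$f=\delta\sum_{B\subset G}\alpha_B\psi_B,\qquad g=\delta\sum_{B\subset G}\beta_B\psi_B\qquad\text{on }G.$$
Under $\Lambda_i$, the marks $(\alpha_B,\beta_B)$ are independent with law $\nu_i$:

| $(\alpha,\beta)$ | $(1,2)$ | $(2,2)$ | $(3,2)$ | $(1,0)$ | $(2,0)$ | $(3,0)$ |
|---|---|---|---|---|---|---|
| $\nu_0$ | 0 | 1/2 | 0 | 1/4 | 0 | 1/4 |
| $\nu_1$ | 1/4 | 0 | 1/4 | 0 | 1/2 | 0 |

The signed measure $\nu_1-\nu_0$ takes a second difference in $\alpha$ and a first difference in $\beta$. For smooth $\phi$, therefore,
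$$\Big|\int\phi\,d(\nu_1-\nu_0)\Big|\le\tfrac12\sup_{[0,3]^2}|\partial_\alpha^2\partial_\beta\phi|. \tag{10}$$

Fix $G$, and let $\mathbb D$ be the law of the two processes on $G$ when it is a decoy. Their total intensity $\bar\mu$ satisfies $\bar\mu\lesssim mt^{1+\kappa}=1$. Let $\mathcal L_i$ be the density, with respect to $\mathbb D$, of their law when $G$ is active under $\Lambda_i$. Define
$$x=2n\delta\!\int\psi_B,\qquad y=2m\delta\!\int\psi_B,\qquad x'=\frac{2n\delta^2}t\!\int\psi_B^2,\qquad y'=\frac{2m\delta^2}t\!\int\psi_B^2 .$$
We have $x\le y$ and $x'/x=y'/y\asymp\delta/t\asymp Ry$. Hence
$$Rx^2\lesssim x',\qquad Ry^2\lesssim y'. \tag{11}$$

Put $\nu_z=(1-z)\nu_0+z\nu_1$ for $z\in[0,1]$, and define
$$k(z,z')=\iint e^{-x(\alpha+\alpha')+x'\alpha\alpha'-y(\beta+\beta')+y'\beta\beta'}\,d\nu_z(\alpha,\beta)\,d\nu_{z'}(\alpha',\beta').$$
Since $\psi_G=1$ on every $B$, identity (9) gives
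$$\mathbb E_{\mathbb D}[\mathcal L_i\mathcal L_j]=e^{\bar\mu}k(i,j)^R,\qquad i,j\in\{0,1\}.$$

For large $n$ we have $x'/x=y'/y\le2/3$. The exponent in $k$ is then nonpositive on $[0,3]^4$, so $0<k\le1$. Applying (10) in one or both pairs of variables, and then (11), gives
$$|\partial_zk|+|\partial_{z'}k|\lesssim x^2y,\qquad|\partial_z\partial_{z'}k|\lesssim(x'+x^2)^2(y'+y^2)\lesssim x'^2y'.$$
Using (11) once more,
$$\mathbb E_{\mathbb D}(\mathcal L_1-\mathcal L_0)^2=e^{\bar\mu}\int_0^1\!\!\int_0^1\partial_z\partial_{z'}(k^R)\,dz\,dz'\lesssim Rx'^2y'+R^2x^4y^2\lesssim Rx'^2y'.$$

Under $\Lambda_i$, the observations on $G$ have density $(1+\mathcal L_i)/2\ge1/2$ with respect to $\mathbb D$. Their squared Hellinger distance is therefore at most $\mathbb E_{\mathbb D}(\mathcal L_1-\mathcal L_0)^2$.

The cubes $G$ are independent, and squared Hellinger distance is subadditive over products. Its total is thus at most a constant times
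$$JR\,x'^2y'\asymp\delta^{-\kappa}\Big(\frac{n\delta^{2+\kappa}}t\Big)^2\,\frac{m\delta^{2+\kappa}}t=\frac{n^2\delta^{6+2\kappa}}{t^{4+\kappa}}=a_0^{6+2\kappa}.$$
This proves (iv) for small $a_0$.

**The remaining properties.** In both cases, (i) and (iii) hold by construction.

For (ii), with probability $1-o(1)$ under $\Lambda_1$, there are $\gtrsim\delta^{-\kappa}$ cubes $B$ of each of the two types $f=g\pm\delta\psi_B$ with $g\not\equiv0$. On all these cubes $g$ has the same shape, and $g\ge\delta\psi_B$.

Pair cubes of opposite types. At corresponding points, one of the two numbers $|(1-c)g\pm\delta\psi_B|$ is at least $\delta\psi_B$. Each pair therefore contributes at least $\delta\int\psi_B\asymp\delta^{1+\kappa}$, for every $c$. Summing over the pairs proves (ii). ∎

### C.2 Proof of Theorem 2

Fix a smooth probability density $\varphi$ supported in $\mathcal X\setminus U$. Draw $(f,g)$ from $\Lambda_i$ and put
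$$p=\frac{\varphi+f}{Z_p},\qquad q=\frac{\varphi+g}{Z_q},$$
where $Z_p,Z_q\in[1,2]$ are the normalizing constants. For $L\ge L_0(s,d)$, this pair belongs to $\mathcal P$.

Under $\Lambda_0$, we have $p=(Z_q/Z_p)q$ on $\{q>0\}$ and $Z_q\le Z_p$. Hence $\Delta=0$.

Under $\Lambda_1$, we have on $U$
$$\min\{q,|p-cq|\}\ge\tfrac12\min\{g,|f-c'g|\},\qquad c'=cZ_p/Z_q.$$
By Proposition 2(ii), $\Delta\ge c_0r_{n,m}$ with probability $1-o(1)$, for a constant $c_0>0$.

Take $F=P(\,\cdot\mid q>0)$. Proposition 2(iii) shows that (1) holds with $\eta\le3\delta\le r_{n,m}$, and that the density of $F$ lies between $q/3$ and $3q$.

Now add independent Poisson processes of intensities $2n\varphi$ and $2m\varphi$ to those in Proposition 2(iv). With probability $1-o(1)$, the resulting processes contain at least $n$ and $m$ points. Choosing that many points in random order gives i.i.d. samples from $p$ and $q$.

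The laws of $(X^n,Y^m)$ under the two priors are therefore within total variation $0.05+o(1)$. Resolution $c_0r_{n,m}$ would require their acceptance probabilities to differ by at least $0.8-o(1)$, a contradiction. ∎

### C.3 Proof of Theorem 3

Take two disjoint cubes $U_0,U_1$ of side $1/4$, and a smooth density $\varphi$ supported in $\mathcal X$ outside both. Draw $\theta^*$ uniformly from $\{0,1\}$. Independently draw $(f_{\theta^*},g_{\theta^*})$ from $\Lambda_0$ on $U_{\theta^*}$, and $(f_{1-\theta^*},g_{1-\theta^*})$ from $\Lambda_1$ on $U_{1-\theta^*}$. Set
$$p\propto\varphi+f_0+f_1,\qquad q_i\propto\varphi+g_i .$$
All normalizing constants lie in $[1,2]$. As in Section C.2, $\Delta(p,q_{\theta^*})=0$ always, and $\Delta(p,q_{1-\theta^*})\ge c_0r_{n,m}$ with probability $1-o(1)$.

Changing $\theta^*$ swaps the priors on two independent cubes. By Proposition 2(iv) and the same passage from Poisson processes to samples, the two laws of all the data are within total variation $0.1+o(1)$. Every procedure therefore has average error probability at least $0.45-o(1)$. For large $n$, some instance with the stated misfits has error probability at least $0.4$. ∎
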